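# A short proof of the Zadunaisky–Pereyra theorem on successive differential corrections

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the least squares solution of $f_i(A)=y_i$ by successive differential corrections $A_r=\Phi(A_{r-1})$, where the $f_i$ are twice continuously differentiable and their Jacobian has full column rank. Zadunaisky and Pereyra found the derivative of $\Phi$. They deduced convergence and an error estimate when $\|D\Phi\|\le\alpha<1$ on a large enough sphere about $A_0$. Here their result is proved from the identity $\Phi(A)-\Phi(P)=N(A)^{-1}G(A)$, in which $N$ is the normal matrix and $G$ is an explicit sum vanishing at $P$. Only $G$ has to be differentiated. An example shows that the estimates can be attained.

## 1.- Introduction.

The method of differential corrections, now usually named after Gauss and Newton, fits a vector $A=(a_1,\dots,a_k)^T$ to the equations of condition

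$$f_i(A)=y_i,\qquad i=1,\dots,n. \tag{1.1}$$

Write $g_i$ for the gradient of $f_i$, taken as a column, and $H_i=Dg_i$ for its Hessian. Let $M$ be the matrix with rows $g_i^T$, and let $\hat B$ be the vector of residuals $y_i-f_i$. Where $M$ has rank $k$, the normal matrix $N=M^TM=\sum_i g_ig_i^T$ is invertible. The process is then

$$A_r=\Phi(A_{r-1}),\qquad \Phi(A)=A+\Delta A,\qquad \Delta A=N^{-1}M^T\hat B=N^{-1}\sum_i(y_i-f_i)g_i. \tag{1.2}$$

For $f_i$ of class $C^2$ and $M$ of rank $k$, ZADUNAISKY and PEREYRA (1965) proved that

$$D\Phi=-N^{-1}\left[DM^T(M\Delta A-\hat B)+M^TDM\,\Delta A\right] \tag{1.3}$$

at every point. Their conclusions on convergence and precision rest on this formula. Both the formula and the conclusions are proved in sections 3 and 4.

I know three earlier routes to (1.3). The original one differentiates the product $N^{-1}M^T\hat B$, then $N^{-1}$, then $N$. A second quotes the derivative of the pseudo-inverse (GOLUB and PEREYRA (1973)), which already contains the calculation. The shortest is the implicit differentiation used for the sensitivity of linear least squares problems (GOLUB and VAN LOAN (1996), §5.3). There one first establishes that $\Delta A$ is differentiable. Differentiating the normal equations then gives

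$$DM^TM\,\Delta A+M^TDM\,\Delta A+N\,D(\Delta A)=DM^T\hat B-N,$$

after which one solves for $D(\Delta A)$, adds the identity and regroups.

The proof below needs no preliminary argument for differentiability, and no derivative of $N$, $N^{-1}$ or $\Delta A$. The two terms of (1.3) arise, already grouped, from the product rule for a scalar times a vector. This is the simplification claimed. The saving is naturally smaller over the third route, which is already short, than over the first two.

The ingredients are known from the local theory, in which a solution $A^*$ is given in advance. Lemma 2.1 is the device of ORTEGA and RHEINBOLDT (1970, §10.2) for differentiating an iteration at its fixed point. Identity (3.2) with $X=A^*$ underlies the local convergence proof of DENNIS and SCHNABEL (1983, §10.2); see also FERREIRA, GONÇALVES and OLIVEIRA (2011). Those local results give neither (1.3) away from the solution nor the existence of a solution. The step added here is the choice $X=\Phi(P)$, which makes the same device work at an arbitrary point $P$. I have not seen it used for this purpose.

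## 2.- Two results from elementary analysis.

Fix any norm on $\mathbb R^k$ and give matrices the induced norm. The closed sphere $\|A-P\|\le\rho$ is denoted by $\bar S(P,\rho)$.

### 2.1 Lemma.

*Let the vector function $G$ be differentiable at $P$, with $G(P)=0$, and let the matrix function $W$ be continuous at $P$. Then $WG$ is differentiable at $P$, with derivative $W(P)\,DG(P)$.*

*Proof.* The product vanishes at $P$, and its value at $P+h$ is

$$\big(W(P)+o(1)\big)\big(DG(P)h+o(\|h\|)\big)=W(P)\,DG(P)h+o(\|h\|).\qquad\square$$

### 2.2 Contraction lemma.

This is Banach's principle. Its classical proof by nested spheres is included for completeness.

*Let $\Phi$ be a $C^1$ map into $\mathbb R^k$, defined on an open set containing $S=\bar S(A_0,\rho)$. Suppose that*

$$\|D\Phi\|\le\alpha<1\ \text{ on } S,\qquad \rho\ge\frac{\|\Phi(A_0)-A_0\|}{1-\alpha}. \tag{2.1}$$

*Then $\Phi$ has exactly one fixed point $A^*$ in $S$. The iterates $A_r=\Phi(A_{r-1})$ stay in $S$, converge to $A^*$, and satisfy*

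$$\|A^*-A_r\|\le\frac{\alpha}{1-\alpha}\,\|A_r-A_{r-1}\|\qquad(r\ge1). \tag{2.2}$$

*Proof.* Integrating $D\Phi$ along a segment gives

$$\|\Phi(A)-\Phi(P)\|\le\alpha\|A-P\|\qquad(A,P\in S). \tag{2.3}$$

Put $\rho_r=\|A_{r+1}-A_r\|/(1-\alpha)$ and $S_r=\bar S(A_r,\rho_r)$, so that $S_0\subset S$. If $S_r\subset S$, then $A_r$ and $A_{r+1}$ lie in $S$. Hence $A_{r+2}$ is defined, and $\rho_{r+1}\le\alpha\rho_r$ by (2.3). The centre moves by $(1-\alpha)\rho_r$, so $S_{r+1}\subset S_r$.

These nested closed spheres have a common point $A^*$, and $\|A^*-A_r\|\le\rho_r\le\alpha\rho_{r-1}$, which is (2.2). Since $\rho_r\le\alpha^r\rho_0$, the iterates tend to $A^*$, and $A^*$ is fixed by continuity. Uniqueness follows from (2.3). $\square$

## 3.- Derivative and convergence of the process.

### 3.1 Theorem.

*Let the $f_i$ be of class $C^2$ on an open set $\mathcal D\subset\mathbb R^k$, and let $M$ have rank $k$ there.*

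*i) The map $\Phi$ of (1.2) is of class $C^1$ on $\mathcal D$ and satisfies (1.3). Written as a sum over the observations, the formula is*

$$D\Phi=N^{-1}\sum_i\left(e_iH_i-g_i\,\Delta A^TH_i\right),\qquad e_i=y_i-f_i-\Delta A^Tg_i. \tag{3.1}$$

*ii) If (2.1) holds for a sphere $S=\bar S(A_0,\rho)\subset\mathcal D$, then the equations $M^T\hat B=0$ have exactly one solution $A^*$ in $S$. The process (1.2) stays in $S$ and converges to $A^*$, with the error estimate (2.2).*

*Proof.* Fix $P\in\mathcal D$ and hold $X=\Phi(P)$ constant. Linearize the $i$-th equation of condition at a variable point $A$, and take its residual at $X$:

$$u_i(A)=y_i-f_i(A)-(X-A)^Tg_i(A).$$

This makes sense whether or not $X$ belongs to $\mathcal D$. Multiplying by $g_i$ and summing gives $\sum_i u_ig_i=N\Delta A-N(X-A)$, that is,

$$\Phi(A)-X=N(A)^{-1}\sum_i u_i(A)\,g_i(A). \tag{3.2}$$

By the choice of $X$, the sum vanishes at $A=P$. Also $N^{-1}$ is continuous, by Cramer's rule. By Lemma 2.1 it is therefore enough to differentiate the sum. We have

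$$Du_i=-g_i^T+g_i^T-(X-A)^TH_i=-(X-A)^TH_i.$$

At $A=P$, where $X-A=\Delta A$ and $u_i=e_i$, this gives

$$D(u_ig_i)=u_iH_i+g_i\,Du_i=e_iH_i-g_i\,\Delta A^TH_i.$$

Thus $D\Phi(P)$ exists and is given by (3.1), which is continuous in $P$.

Formulas (3.1) and (1.3) differ only in notation. Indeed, the derivative $DM[h]$ of $M$ in a direction $h$ has rows $(H_ih)^T$, so

$$DM[h]^T(\hat B-M\Delta A)=\sum_i e_iH_ih,\qquad M^TDM[h]\,\Delta A=\sum_i g_i\,\Delta A^TH_ih.$$

Finally, $\Phi(A)=A$ is equivalent to $M^T\hat B=0$, so ii) follows from Lemma 2.2. $\square$

## 4.- Application near a solution.

### 4.1 Corollary.

*Under the smoothness and rank assumptions of Theorem 3.1, let $A^*\in\mathcal D$ be a fixed point of $\Phi$, and put $\alpha^*=\|D\Phi(A^*)\|$.*

*i) With all functions evaluated at $A^*$,*

$$\alpha^*=\Big\|N^{-1}\sum_i(y_i-f_i)H_i\Big\|\le\|N^{-1}\|\cdot\max_i\|H_i\|\cdot\sum_i|y_i-f_i|. \tag{4.1}$$

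*ii) If $\alpha^*<\alpha<1$, there is a sphere about $A^*$ with the following property. A process which enters it stays there, converges to $A^*$, and satisfies (2.2) at every later step.*

*Proof.* For i), put $\Delta A=0$ in (3.1) and take norms.

For ii), use the continuity of $D\Phi$ to choose $\bar S(A^*,\delta)\subset\mathcal D$, with $\delta>0$, on which $\|D\Phi\|\le\alpha$. Inequality (2.3) holds on this sphere. If $A_{r-1}$ lies in it, then

$$\|A_r-A^*\|\le\alpha\|A_{r-1}-A^*\|\le\alpha\|A_{r-1}-A_r\|+\alpha\|A_r-A^*\|.$$

The first inequality gives invariance and convergence. Comparing the two ends gives (2.2). $\square$

### 4.2 Remark.

The three factors in (4.1) are those singled out by Zadunaisky and Pereyra: conditioning, nonlinearity and misfit. They write the middle one as $\|\Omega\|$, for a matrix $\Omega=(\omega_{\mu\nu})$. The passage defining $\Omega$ is missing from my copy of their report. I take it to be any matrix of bounds

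$$\omega_{\mu\nu}\ge\max_i\left|\frac{\partial^2f_i}{\partial a_\mu\,\partial a_\nu}(A^*)\right|.$$

Then $|H_ih|\le\Omega|h|$ componentwise. Suppose the vector norm is monotone in the absolute values of the components, as every $\ell^p$ norm is. It follows that $\|H_i\|\le\|\Omega\|$, and (4.1) gives their bound

$$\alpha^*\le\|N^{-1}\|\cdot\|\Omega\|\sum_i|y_i-f_i|. \tag{4.2}$$

## 5.- An example.

The formulas can be checked by hand for one parameter $a$ and two observations:

$$f_1=a,\qquad f_2=\tfrac12a^2,\qquad y_1=0,\qquad y_2=\tfrac12.$$

Here $N=1+a^2$ and $M^T\hat B=-\tfrac12a(1+a^2)$. Hence $\Delta A=-a/2$ and $\Phi(a)=a/2$. Since $H_1=0$, $H_2=1$, $g_2=a$ and $e_2=\tfrac12$, formula (3.1) gives

$$D\Phi=\frac{\tfrac12+\tfrac12a^2}{1+a^2}=\frac12,$$

as it should. Both terms are needed whenever $a\ne0$.

Take $\alpha=\tfrac12$. The least radius allowed by (2.1) is $|A_0|$, which is exactly the distance to the solution $A^*=0$. Both sides of (2.2) equal $2^{-r}|A_0|$. At the solution $N=1$, we may take $\Omega=1$, and $\sum_i|y_i-f_i|=\tfrac12$, so (4.1) and (4.2) are equalities too.
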